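# THE MEMORY OF A MOVING FERGUSON HISTOGRAM

Claude

*Autonomous unpublished manuscript*

In the continuous time Ferguson process, atoms with fixed Poisson–Dirichlet($\theta$) weights move independently. We ask how much of the past of its histogram, observed exactly on finitely many bins, is needed for prediction. When each atom visits the bins as a stationary irreducible Markov chain, we compute a deterministic time $T_c$ such that, given the weights, the last $T$ units of time predict as well as the whole past if and only if $T\ge T_c$.

We also treat the mass of one bin sampled at integer times, when the visits of an atom form a stationary sequence with vanishing correlations and entropy rate $h$. This single series determines the visits of all the atoms if $\theta h<1$, and does not if $\theta h>1$. It does at $\theta h=1$ under two summability conditions.

## 1. Introduction

Let $Q$ be the law of a real process $V$ and let $\theta>0$. A Ferguson (1973) random distribution on the path space, with parameter $\theta Q$, can be written $X=\sum_i p_i\delta_{V^{(i)}}$. The paths $V^{(i)}$ are i.i.d. with law $Q$, and are independent of the weights $p_1>p_2>\cdots$, which have the Poisson–Dirichlet law $\mathcal{PD}(\theta)$. Emilion (2005) proposed the process
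$$X_t=\sum_i p_i\,\delta_{V^{(i)}(t)}$$
as a model of a moving distribution. It is a dependent Dirichlet process with common weights, in the sense of MacEachern (1999).

In Emilion's classification method a distribution is seen through a histogram, and its class emerges as the bins are refined. Here we keep the bins fixed and let time run. *How far back must one look to predict the next histogram?*

A function of a Markov process usually has unbounded memory, and in any bounded period infinitely many atoms of a Markov model do not change bin. Nevertheless the memory, given the weights, is finite. For two symmetric bins and jump rate $q$ it is exactly
$$T_c=q^{-1}\log^+(\theta\log 2).$$
The atoms that move during a period show up in the jumps of the histogram. The others contribute only a sum, and this sum determines all its terms as soon as they are sparse enough.

The closest earlier work is that of Peres, Simon and Solomyak (2006). Answering a question of Arratia, they showed that a fair random subset sum of such weights has an absolutely continuous conditional law if $\theta\log2>1$ and a singular one otherwise. The constant $\log 2$ above is theirs, and we adapt their truncation and transversality method. Their results concern one real sum. We need to recover the terms of a vector sum, and then a comparison of entropy with dimension no longer gives the threshold: each linear subspace imposes a condition. A time series brings infinitely many sums, all with the same weights.

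The use of flags of subspaces and entropies of cosets comes from the work of Ford, Green and Koukoulopoulos (2023) on equal subset sums in logarithmic random sets; see also Hou and Zhao (2026). They ask whether equal sums exist, whereas we ask whether a sampled configuration can be identified. Subspaces play a similar part in Hochman (2015). Recovery problems with finitely many weights are studied by Merhav (2011) and by Behr and Munk (2017). Ascolani, Lijoi and Ruggiero (2021) treat prediction for a different dynamics, of Fleming–Viot type.

Section 2 gives a general recovery criterion, and Section 3 applies it to histograms. Section 4 contains the result on prediction. Section 5 deals with sampled data and Section 6 with examples. All proofs are in Section 7.

*AMS subject classifications.* Primary 60G57, 60G25; secondary 62M20, 28A80.

*Key words and phrases.* Dirichlet process, entropy, histogram, Markov property, Poisson–Dirichlet distribution, prediction.

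## 2. Means of a Ferguson random distribution

2.1. **Notation.** Logarithms are natural, $0\log(\cdot)=0$, and $H$ is Shannon entropy. Observations are exact real numbers, and we make no claim about efficient computation.

**Definition 1.** An observation *determines* a random variable if that variable is a.s. equal to a measurable function of the observation.

Let $Z$ take values in a finite set $F\subset\mathbb R^d$. Let $\eta$, which represents side information, take values in a standard Borel space. Take i.i.d. copies $(Z_i,\eta_i)$ of $(Z,\eta)$, independent of $p=(p_i)$, and put
$$M=\sum_i p_iZ_i,\qquad \mathcal O=\sigma\big(p,(\eta_i),M\big).$$
For a linear subspace $W$, write $Z+W$ for the coset of $Z$ and define
$$\Phi(W)=\theta H(Z\mid Z+W,\eta)-\dim W .$$

2.2. **What a mean reveals.**

**Theorem 1.** *The function $\Phi$ has a maximizer $W_*$ contained in all its other maximizers. Put $\zeta_i=(Z_i+W_*,\eta_i)$. Then*

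*i) $\mathcal O$ determines every $\zeta_i$.*

*ii) If $W_*\neq\{0\}$, the law of $M$ given $p$ and $(\zeta_i)$ is a.s. absolutely continuous on a coset of $W_*$.*

*iii) For $z\in F$, $\;P(Z_i=z\mid\mathcal O)-P(Z_i=z\mid\zeta_i)\to0$ in $L^1$ as $i\to\infty$.*

*iv) $\mathcal O$ determines all the $Z_i$ if and only if*
$$\theta H(Z\mid Z+W,\eta)\le\dim W\quad\text{for every subspace }W. \tag{2.1}$$

Thus the mean reveals every term modulo $W_*$, and asymptotically nothing more.

## 3. Moving histograms

3.1. **Labels.** Let $V$ have continuous or càdlàg paths, and fix a Borel partition $A_1,\dots,A_k$ of $\mathbb R$ with $k\ge2$. The *label* $\xi_i(t)$ is the index of the bin containing $V^{(i)}(t)$, and $\xi$ denotes a generic copy. With $(e_j)$ the standard basis of $\mathbb R^k$, the histogram is
$$Y_t=(X_t(A_1),\dots,X_t(A_k))=\sum_ip_i\,e_{\xi_i(t)} .$$
We observe it on a compact interval $J$, possibly a single point, and assume:

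**(C)** Almost surely, for every $t\in J$, only finitely many of the functions $\xi_i|_J$ are discontinuous at $t$.

**Proposition 1.** *Condition (C) holds if $\xi$ is a homogeneous Markov chain. It also holds if the bins are intervals, $V$ is a.s. Hölder continuous on $J$ with some fixed exponent, and the $V(t)$, $t\in J$, have uniformly bounded densities.*

The second case includes every fractional Brownian motion when $J\subset(0,\infty)$.

3.2. **Recovery from a period of observation.** Let $D$ be a countable dense subset of $J$. An atom *stays* in $A_j$ if its label is $j$ at all times of $D$. Under (C), this event does not depend on $D$, up to a null set. Put
$$a_j=\theta\,P(\text{a given atom stays in }A_j),\qquad a_S=\sum_{j\in S}a_j,$$
$$\varphi(S)=\sum_{j\in S}a_j\log\frac{a_S}{a_j}-(|S|-1).$$

**Theorem 2.** *Assume (C), and suppose that $p$ and $(Y_t)_{t\in J}$ are observed.*

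*i) The observation determines $\xi_i(t)$ for all $i\geq1$ and $t\in J$ if and only if*
$$\varphi(S)\le0\quad\text{for every nonempty }S\subset\{1,\dots,k\}. \tag{3.1}$$

*ii) Suppose that (3.1) fails. Number the bins so that $a_1\ge\dots\ge a_k$, and let $S_*=\{1,\dots,m_*\}$ be the shortest initial segment maximizing $\varphi$. Let $C_i$ be the event that atom $i$ stays in $A_j$ for some $j\in S_*$. The observation determines $1_{C_i}$, and determines $\xi_i(t)$ outside $C_i$. For $j\in S_*$ and $t\in J$,*
$$1_{C_i}\Big(P\big(\xi_i(t)=j\mid p,(Y_s)_{s\in J}\big)-\frac{a_j}{a_{S_*}}\Big)\to0\quad\text{in }L^1\text{ as }i\to\infty .$$

## 4. Prediction

4.1. **Main result.** Suppose that $(\xi(t))_{t\in\mathbb R}$ is a stationary irreducible Markov chain with invariant law $(\pi_j)$, exit rates $q_j$ and transition matrices $P_\tau$. For an interval of length $T$ we have
$$a_j=\theta\pi_je^{-q_jT}.$$
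Each $\varphi(S)$ is continuous and nondecreasing in every $a_j$, and tends to $1-|S|$ as $T\to\infty$. Hence the values of $T\ge 0$ satisfying (3.1) form a half-line $[T_c,\infty)$. This defines $T_c$.

**Theorem 3.** *For such a chain:*

*i) The past $(Y_t)_{t\le0}$ determines $p$.*

*ii) If $T\ge T_c$, the conditional law of $(Y_t)_{t\ge0}$ given the past is determined by $p$ and $(Y_t)_{-T\le t\le0}$.*

*iii) If $0\le T<T_c$, then for every $\tau>0$ the conditional law of $Y_\tau$ given the past is not determined by $p$ and $(Y_t)_{-T\le t\le0}$.*

4.2. **Consequences.** Given its weights, the histogram is a Markov process if and only if (3.1) holds for $a_j=\theta\pi_j$. The transition cannot be seen in the mean forecast, which equals $Y_0P_\tau$ for every $\theta$.

## 5. Sampled histograms

When the histogram is recorded only at integer times, infinitely many atoms may move between two records, and no single jump is seen. We treat two bins, $A$ and its complement. In this section we write
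$$\xi_i(t)=1_A(V^{(i)}(t)),\qquad Y_t=X_t(A)=\sum_ip_i\xi_i(t),\qquad t\in\mathbb Z .$$
For stationary $\xi$, put
$$c(t)=\operatorname{Cov}(\xi(0),\xi(t)),\qquad h_t=H\big(\xi(t)\mid\xi(1),\dots,\xi(t-1)\big).$$
The numbers $h_t$ decrease to the entropy rate $h$.

**Theorem 4.** *Suppose that $\xi$ is stationary, $c(0)>0$ and $c(t)\to0$. Then*

*i) $(Y_t)_{t\le0}$ determines $p$.*

*ii) If $\theta h<1$, there is a deterministic $r\geq1$ such that $p,Y_1,\dots,Y_r$ determine $\xi_i(t)$ for all $i\ge1$ and $1\le t\le r$. In particular $(Y_t)_{t\in\mathbb Z}$ determines all the labels.*

*iii) If $\theta h>1$, then $(Y_t)_{t\in\mathbb Z}$ does not determine all the labels.*

*iv) If $\theta h=1$ and*
$$\sum_{t\ge1}(h_t-h)<\infty,\qquad\sum_{t\ge1}c(t)^2<\infty, \tag{5.1}$$
*then $(Y_t)_{t\in\mathbb Z}$ determines all the labels. However, no $r$ has the property in ii), unless the $\xi(t)$ are independent.*

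Irreducible aperiodic Markov chains satisfy (5.1). We do not decide the case $\theta h=1$ when (5.1) fails.

## 6. Applications

6.1. **Number of bins.** Take $k$ bins that are equiprobable under the law of $V(t)$. Since $m\log m/(m-1)$ increases with $m\geq2$, the weights and one histogram determine all the labels if and only if $\theta\log k\le k-1$. For twelve bins, the number used for Internet flows in Emilion (2005), this reads $\theta\le 11/\log12\approx4.43$. If the labels form a chain as in Section 4, with common exit rate $q$, then
$$T_c=\frac1q\log^+\frac{\theta\log k}{k-1}.$$
For unequal bins it is not enough to test the full set. With $a=(1,1,0.01)$ we have $\varphi(\{1,2,3\})<0<\varphi(\{1,2\})$.

6.2. **Brownian atoms.** Let $V$ be standard Brownian motion and let the bins be the two half-lines. By the arcsine law, the weights and the histograms over $[s,t]$, $0<s\le t$, determine the sign of every atom during that period if and only if
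$$\theta\log2\cdot\arcsin\sqrt{s/t}\le\pi/2 .$$

6.3. **Sampling step.** Sample a symmetric two-state chain of rate $q$ with step $\delta$, and put $f=(1-e^{-2q\delta})/2$. The series of masses of one bin determines all the sampled labels if and only if
$$-f\log f-(1-f)\log(1-f)\le1/\theta .$$

## 7. Proofs

Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate $\theta$ on $(0,\infty)$. Put $w_i=e^{-\Gamma_i}$ and $R_n=\sum_{i>n}w_i$. The $w_i$ form a Poisson process of intensity $\theta\,dx/x$ on $(0,1)$, and $ER_0=E(R_n/w_n)=\theta$.

**Lemma 1.** *The laws of $(p_i/p_1)$ and $(w_i/w_1)$ are equivalent.*

*Proof.* The $p_i$ are proportional to the ranked points of a Poisson process of intensity $\theta e^{-x}dx/x$ (Kingman, 1975). Given that its largest point is $x$, the ratios $p_i/p_1$, $i\ge2$, form a Poisson process of intensity $\theta e^{-xu}du/u$ on $(0,1)$. Its law has a positive density, proportional to $\exp(-x\sum u_i)$, with respect to the Poisson law of intensity $\theta\,du/u$. The latter is the law of $(w_i/w_1)_{i\ge2}$. □

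Consequently, a scale-invariant property holds for almost every $p$ if and only if it holds for almost every $w$. For instance, the $p_i$ are a.s. linearly independent over $\mathbb Q$. In the proofs of Theorem 1 and Theorem 4 iii), iv), we establish the assertions conditionally on almost every sequence of weights, so we replace $p$ by $w$.

We often use the fact that an observation determines a variable if and only if two conditionally independent copies of that variable a.s. coincide.

**Lemma 2.** *Let $(u_i)$ be a bounded sequence in $\mathbb R^m$. Let $n_1<\dots<n_m$ satisfy $\Delta=|\det(u_{n_1},\dots,u_{n_m})|>0$. For positive $\varepsilon,y_1,\dots,y_m$,*
$$P\Big(\big\|\textstyle\sum_iw_iu_i\big\|_\infty\le\varepsilon,\ w_{n_l}\ge y_l\text{ for all }l\Big)\le\dfrac{(2\theta\varepsilon)^m}{\Delta\,y_1\cdots y_m}.$$

*Proof.* Let $(\tilde u_i)$ be the sequence with the terms $u_{n_l}$ deleted. Count the $m$-tuples $(x_l)$ of distinct points of the process such that $x_l\ge y_l$ and
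$$\Big\|\sum_lx_lu_{n_l}+\sum_i\tilde w_i\tilde u_i\Big\|_\infty\le\varepsilon,$$
where $\tilde w$ lists the remaining points in decreasing order. On our event the count is at least one.

By the multivariate Mecke equation (Last and Penrose, 2018, Chapter 4), the expected count is obtained by replacing $\tilde w$ with $w$ and integrating against $\prod_l\theta\,dx_l/x_l$. This density is at most $\prod_l\theta/y_l$ on the domain of integration, whose volume is at most $(2\varepsilon)^m/\Delta$. □

**Lemma 3.** *Suppose that $\theta H(Z+U\mid\eta)>d-\dim U$ for every subspace $U\neq\mathbb R^d$. Then the law $\mu$ of $M=\sum w_iZ_i$ given $w$ and $(\eta_i)$ is a.s. absolutely continuous.*

*Proof.* Let $\mathcal U$ be the finite family of subspaces other than $\mathbb R^d$ that are spanned by subsets of $F-F$. Write $H_U=H(Z+U\mid\eta)$. Choose $\gamma>0$ with $H_U\ge(d-\dim U)/\theta+\gamma$ on $\mathcal U$, and put $\delta=\gamma/(4d)$.

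Let $(Z_i')$ be a conditionally independent copy of $(Z_i)$ given $w$ and $(\eta_i)$, and set $u_i=Z_i-Z'_i$. For each $U$ the variables
$$\iota_U(i)=-\log P(u_i\in U\mid Z_i,\eta_i)$$
are i.i.d. with mean $H_U$. Define
$$B_\kappa=\Big\{\Big|\sum_{i\le n}\iota_U(i)-nH_U\Big|\le\kappa+\delta n\text{ for all }n\text{ and all }U\in\mathcal U\Big\},$$
$$G_\kappa=\{\Gamma_n\le\kappa+(1/\theta+\delta)n\text{ for all }n\}.$$
Both probabilities tend to one as $\kappa\to\infty$, by the strong law. Constants $C$ below may depend on $\kappa$.

Condition on a sequence $(Z_i,\eta_i)$ in $B_\kappa$. Since $\sum_i\iota_U(i)=\infty$ for each $U\in\mathcal U$, the $u_i$ a.s. span $\mathbb R^d$. Let $n_l$ be the first $n$ at which $u_1,\dots,u_n$ span a space of dimension $l$, and call that space $U_l$. Put $n_0=0$ and $U_0=\{0\}$. Prescribed values of all the $(n_l,U_l)$ have conditional probability at most
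$$\exp\Big(-\sum_{l=0}^{d-1}\ \sum_{n_l<i<n_{l+1}}\iota_{U_l}(i)\Big)\le C\exp\Big(-\frac1\theta\sum_{l=1}^dn_l-(\gamma-2d\delta)n_d\Big),$$
because $\sum_{l<d}(d-l)(n_{l+1}-n_l)=\sum_{l=1}^d n_l$.

Given $(u_i)$, Lemma 2 bounds the probability of $G_\kappa\cap\{|\sum w_iu_i|\le\varepsilon\}$ by
$$C\varepsilon^d\exp\Big(\frac1\theta\sum_ln_l+d\delta n_d\Big),$$
since only finitely many determinants occur. The product of the two bounds is $C\varepsilon^de^{-\gamma n_d/4}$, which is summable over all choices of $(n_l,U_l)$. Hence
$$E\big[1_{B_\kappa\cap G_\kappa}\,\mu(B(M,\varepsilon))\big]\le C\varepsilon^d .$$
Apply Fatou's lemma and let $\kappa\to\infty$. Almost surely, $\liminf_{\varepsilon\to0}\varepsilon^{-d}\mu(B(x,\varepsilon))<\infty$ for $\mu$-almost every $x$. This property is equivalent to absolute continuity (Mattila, 1995, Theorem 2.12). □

**PROOF OF THEOREM 1 i).**

The function $\Phi$ takes finitely many values. Put $\psi(W)=H(Z+W\mid\eta)$. The pair $(Z+U,Z+W)$ carries the same information as $Z+(U\cap W)$, and each of its entries determines $Z+(U+W)$. Subadditivity of entropy, conditionally on this last coset, gives
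$$\psi(U\cap W)+\psi(U+W)\le\psi(U)+\psi(W).$$
Therefore $\Phi(U\cap W)+\Phi(U+W)\ge\Phi(U)+\Phi(W)$. The maximizers are thus closed under intersection, and $W_*$ exists.

In the quotient $\mathbb R^d/W_*$, the function corresponding to $\Phi$ is $W/W_*\mapsto\Phi(W)-\Phi(W_*)\le0$. So it suffices to show that (2.1) implies that $\mathcal O$ determines all the $Z_i$.

Let $(Z'_i)$ be a conditionally independent copy of $(Z_i)$ given $\mathcal O$, and put $u_i=Z_i-Z'_i$. Then $\sum w_iu_i=0$, and $(w,\eta,Z')$ has the same law as $(w,\eta,Z)$. Suppose that the copies differ with positive probability. There are then a subspace $W$ of dimension $m\ge1$, an integer $N$, and vectors $v_1,\dots,v_N$ spanning $W$, such that
$$B=\{u_i=v_i\text{ for }i\le N,\ u_i\in W\text{ for all }i\}$$
has positive probability. Let $\Pi$ be the orthogonal projection on $W$, and put
$$\chi_i=(Z_i+W,\eta_i),\qquad M_N=\sum_{i>N}w_i\Pi Z_i .$$
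We construct a Lebesgue null set $S\subset W$, depending measurably on $(w_i,\chi_i)_{i>N}$, such that $M_N\in S$ a.s.

By Borel–Cantelli, $R_n\le n^2w_n$ eventually. By the law of the iterated logarithm, $\limsup(\Gamma_n-n/\theta)/\sqrt n=\infty$. Hence for each $j\geq1$ there is a least $\nu=\nu_j>N$ with
$$R_\nu^m\le\exp(-m\nu/\theta-2j\sqrt\nu).$$
It depends only on $(w_i)_{i>N}$. Call a word $(z_i)_{N<i\le\nu}$ *likely* if its conditional probability given $(\chi_i)$ is at least $\exp(-m\nu/\theta-j\sqrt\nu)$. Let $S_j$ be the union, over likely words, of the closed balls in $W$ with centre $\sum_{N<i\le\nu}w_i\Pi z_i$ and radius $R_\nu\max_{z\in F}|z|$. Its volume is at most $Ce^{-j}$.

Given $w$, minus the logarithm of the conditional probability of the true word is a sum of i.i.d. terms. Its mean is at most $m\nu/\theta$ by (2.1), and its variance is at most $C\nu$. Chebyshev's inequality gives $P(M_N\notin S_j)\le C/j^2$. Thus $S=\liminf S_j$ has the required properties.

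The same construction applies to $Z'$, and on $B$ it gives the same set $S$. Hence, a.s. on $B$,
$$\sum_{i\le N}w_iv_i=M'_N-M_N\in S-M_N .$$
Given $(w_i)_{i>N}$ and all the $(Z_i,\eta_i)$, the set on the right is a fixed null set. The vector $(w_1,\dots,w_N)$ has a conditional density, so the left side has a conditional density on $W$. Therefore $P(B)=0$, a contradiction. □

**PROOF OF THEOREM 1 ii), iii), iv).**

We have $W_*=\{0\}$ exactly when (2.1) holds, and then i) gives everything. Suppose that $W_*\ne\{0\}$, and let $\Pi$ be the orthogonal projection on $W_*$. For $U\subsetneq W_*$,
$$\theta H(\Pi Z+U\mid\zeta)-(\dim W_*-\dim U)=\Phi(W_*)-\Phi(U)>0 .$$
Lemma 3, applied to $(\Pi Z,\zeta)$ in $W_*$, proves ii).

Only finitely many distinct inequalities occur here, so they remain true with $\theta(1-1/\ell)$ in place of $\theta$ for a large integer $\ell$. Give the atoms independent uniform colours in $\{1,\dots,\ell\}$. Condition on the colours, on $w$ and on $(\zeta_i)$. By Poisson thinning and Lemma 3, the sum of the $w_i\Pi Z_i$ over the atoms not of colour $s$ has a density $f_s$.

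If atom $i$ has colour $s$, then $f_s$ is a convolution factor of the law of $\Pi(M-w_iZ_i)$. So, for two possible values $z,z'$ of $Z_i$, the laws of $M$ given $Z_i=z$ and given $Z_i=z'$ differ in variation norm by at most
$$\max_s\|f_s-f_s(\cdot-w_i(z-z'))\|_1 .$$
This tends to zero, by continuity of translation in $L^1$. By i), $\mathcal O=\sigma(w,(\zeta_i),M)$ up to null sets. Bayes' formula and dominated convergence now give iii), conditionally on almost every $w$.

Finally $\Phi(W_*)>0$ forces $H(Z\mid\zeta)>0$. For some $z$, the common law of the variables $P(Z_i=z\mid\zeta_i)$ is therefore not carried by $\{0,1\}$. By iii), $Z_i$ is not determined for large $i$. □

**PROOF OF PROPOSITION 1.**

Independent finite Markov chains a.s. never jump together.

In the second case, let $\gamma$ be the Hölder exponent and take an integer $m>1/\gamma$. If $m$ given labels are discontinuous at the same time, their paths are then all at end points of bins. If their Hölder constants are at most $L$, they are all within $Ln^{-\gamma}$ of end points at some time of a grid of mesh $1/n$. This has probability $O(n^{1-m\gamma})\to0$. Take the union over integers $L$ and over sets of $m$ atoms. □

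**PROOF OF THEOREM 2.**

At a fixed time the label $\xi$ is a.s. continuous, since otherwise infinitely many copies would be discontinuous there. We may therefore restrict all times to $D$. Fix $t_0\in D$ and put $Z_i=e_{\xi_i(t_0)}$. Let $\eta_i=\xi_i|_D$ if this function is not constant, and let $\eta_i$ be a symbol $*$ otherwise.

We first show that the observation determines every $\eta_i$. Take a conditionally independent copy of the paths given the observation, with labels $\xi_i'$, and put $u_i(t)=e_{\xi_i(t)}-e_{\xi'_i(t)}$. Then $\sum p_iu_i=0$ on $D$.

Let $s\in J$, and let $L$ be the finite set of $i$ for which $\xi_i$ or $\xi_i'$ is discontinuous at $s$. For $i\notin L$ the function $u_i$ is constant near $s$, so $\sum_{i\notin L}p_iu_i$ is continuous at $s$. The sum $\sum_{i\in L}p_iu_i$ takes finitely many values, and hence is constant on $D$ near $s$. By rational independence of the weights, so is each $u_i$ with $i\in L$.

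As $J$ is connected and $D$ is dense, every $u_i$ is constant on $D$. If the constant is zero, the two labels agree. If it is not, both labels are constant. In either case $\eta_i=\eta_i'$.

Conversely, $Y_t-Y_{t_0}$ is a function of $p$ and $(\eta_i)$. So the observation generates the $\sigma$-field $\mathcal O$ of Theorem 1, with $M=Y_{t_0}$.

It remains to find $W_*$. A subspace $W$ defines a partition $\mathcal S$ of the bins by the relation $e_j-e_{j'}\in W$. These differences span a subspace $W_{\mathcal S}\subset W$ of dimension $k-|\mathcal S|$, which defines the same partition. Thus every maximizer has the form $W_{\mathcal S}$, and
$$\Phi(W_{\mathcal S})=\sum_{S\in\mathcal S}\varphi(S)=\sum_{S\in\mathcal S}a_S\log a_S-\sum_ja_j\log a_j-(k-|\mathcal S|).$$
Since $\varphi$ vanishes on singletons, (2.1) is equivalent to (3.1). This proves i).

In a partition with $k-m+1$ blocks, the $j$ lightest blocks weigh at least as much as the $j$ lightest bins, for $j\le k-m$. Its block masses are therefore majorized by those of
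$$\mathcal S_m=\big\{\{1,\dots,m\},\{m+1\},\dots,\{k\}\big\}.$$
By convexity of $x\log x$, the partition $\mathcal S_m$ maximizes $\Phi$ among partitions with that many blocks. Since $W_*$ is the only maximizer of least dimension, $W_*=W_{\mathcal S_{m_*}}$. Now ii) follows from Theorem 1 i) and iii). □

**Lemma 4.** *Let $(p_i)$ be positive, strictly decreasing and summable. Let $\epsilon_i$ be independent Bernoulli variables with parameters $\rho_i\in(0,1)$. Then $(p_i,\rho_i)_{i\ge1}$ is a measurable function of the law of $\sum p_i\epsilon_i$.*

*Proof.* The moment generating function is the absolutely convergent product $\prod_i(1-\rho_i+\rho_ie^{p_iz})$, $z\in\mathbb C$. Its unique zero of least positive imaginary part is
$$\frac1{p_1}\Big(\log\frac{1-\rho_1}{\rho_1}+\pi\sqrt{-1}\Big).$$
This gives $p_1$ and $\rho_1$. Divide by the first factor and repeat. The map from the parameters to the law is thus injective and Borel, so its inverse is measurable. □

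**PROOF OF THEOREM 3.**

The series defining $Y$ converges uniformly, and no two labels jump together. So $Y$ jumps by $p_i(e_{j'}-e_j)$ exactly when atom $i$ passes from $A_j$ to $A_{j'}$. The weights are distinct, and every atom jumps at some negative time. Hence the past of $Y$ determines $p$ and the past of every label, which proves i).

Given this past, the future labels are independent chains started at the $\xi_i(0)$. If $T\ge T_c$, these starting points are determined by $p$ and $(Y_t)_{-T\le t\le0}$, by Theorem 2. This proves ii).

Given the past, the $j$th coordinate of $Y_\tau$ is a sum as in Lemma 4, with $\rho_i=P_\tau(\xi_i(0),j)\in(0,1)$. The conditional law of $Y_\tau$ thus determines row $\xi_i(0)$ of $P_\tau$, for each $i$. A matrix exponential is invertible, so its rows are distinct, and this law determines every $\xi_i(0)$.

If this law were determined by $p$ and $(Y_t)_{-T\le t\le0}$, then so would be the $\xi_i(0)$ and, through the jumps, all labels on $[-T,0]$. Theorem 2 would give $T\ge T_c$. □

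**PROOF OF THEOREM 4 i), ii).**

As the labels are binary and $c(t)\to0$, the pair $(\xi(0),\xi(t))$ converges in law to an independent pair. Given $p$, the same holds for $(Y_0,Y_t)$. For continuous $f$ it follows that $r^{-1}\sum_{t=1}^rf(Y_{-t})\to E[f(Y_0)\mid p]$ in $L^2$. The past therefore determines the law of $Y_0$ given $p$, and Lemma 4 gives i).

For ii), we verify (2.1) for $Z=(\xi(1),\dots,\xi(r))$, without side information. Choose $\varepsilon>0$ with $\theta(h+2\varepsilon)\le1$, and $\ell\geq1$ with $h_{\ell+1}\le h+\varepsilon$. By stationarity, $h_{\ell+1}$ is also the entropy of a label given the $\ell$ following ones.

Let $\dim W=m\ge1$, and let $B$ be a block of $\ell$ consecutive times. Knowing $Z+W$, reveal $Z_B$, then the coordinates to its right, then those to its left, always moving outwards. A new coordinate is already known unless it lowers the dimension of the space of vectors of $W$ that vanish on the revealed coordinates. This happens at most $m$ times. Hence
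$$H(Z\mid Z+W)\le H(Z_B\mid Z+W)+m(h+\varepsilon).$$
It suffices to find $B$ for which the first term is at most $m\varepsilon$. If $m\ge\ell/\varepsilon$, any block will do.

Otherwise let $\Pi$ be the orthogonal projection on $W$ and $\Sigma$ the covariance matrix of $Z$. The vector $\hat Z=Z-\Pi(Z-EZ)$ is a function of $Z+W$. With $\|\cdot\|$ the Hilbert–Schmidt norm,
$$E|Z-\hat Z|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{\ell/\varepsilon}\,\|\Sigma\|=o(r).$$
One of $\lfloor r/\ell\rfloor$ disjoint blocks thus has $E|Z_B-\hat Z_B|^2=o(1)$, uniformly in $W$. Rounding $\hat Z_B$ recovers $Z_B$ with probability $1-o(1)$. Fano's inequality gives $H(Z_B\mid Z+W)\le\varepsilon$ for large $r$. □

**PROOF OF THEOREM 4 iii).**

Write $Y$ for the whole series, formed with the weights $w$, and put
$$b_i=E\big[\operatorname{Var}(\xi_i(t)\mid w,Y,\xi_1,\dots,\xi_{i-1})\,\big|\,w\big],\qquad\beta=Eb_1 .$$
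These quantities do not depend on $t$. Subtracting the first $i-1$ atoms shows that $b_i$ is a fixed scale-invariant function of $(w_i,w_{i+1},\dots)$. The ratios $w_{i+1}/w_i$ are i.i.d., so $(b_i)$ is stationary and ergodic. By induction on $i$, $(w,Y)$ determines all the labels if and only if $\beta=0$. We assume that $\beta=0$ and prove that $\theta h\le1$. The entropy count below is in the spirit of Feng and Hu (2009).

Let $(g_t)$ be independent standard Gaussian variables. For fixed $w$ and an integer $s$, put
$$\Psi_s(w)=H\big(\xi_1(0)\mid Y_t+w_1e^{-s}g_t,\ |t|\le s\big).$$
This is scale invariant. For almost every $w$, $\xi_1(0)$ is an $L^1$ limit of bounded continuous functions of finitely many $Y_t$. So $\Psi_s(w)\to0$ by Fano's inequality. Given $\varepsilon>0$, choose $s$ with $E\Psi_s\le\varepsilon$.

Fix $w$, and set $x_i=(\xi_i(1),\dots,\xi_i(r))$ and $\tilde Y=(Y_t+w_ne^{-s}g_t)_{1\le t\le r}$. For $i\le n$, subtract the first $i-1$ atoms and add independent noise to reach the level $w_ie^{-s}$. Treating the first and last $s$ times separately, we get
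$$H(x_i\mid\tilde Y,x_1,\dots,x_{i-1})\le2s+r\Psi_s(w_i,w_{i+1},\dots).$$
Since $0\le Y_t\le R_0$, the Gaussian bound on mutual information gives
$$I(x_1,\dots,x_n;\tilde Y)\le\frac r2\log\big(1+R_0^2e^{2s}w_n^{-2}\big)\le r(R_0+s+\Gamma_n).$$
Also $H(x_1,\dots,x_n)\ge nrh$. Averaging over $w$,
$$nrh\le r(\theta+s+n/\theta)+n(2s+r\varepsilon).$$
Divide by $nr$, let $n,r\to\infty$, and then let $\varepsilon\to0$. □

**PROOF OF THEOREM 4 iv).**

If the $\xi(t)$ are not independent, then $h_1>h$. So $\theta H(\xi(1),\dots,\xi(r))>r$, and (2.1) fails for $W=\mathbb R^r$. This proves the last assertion.

For the first, suppose that $\beta>0$. Let $(\xi'_i)$ be a conditionally independent copy of $(\xi_i)$ given $(w,Y)$. Each of the two families, taken separately, is independent of $w$. We consider the times $1,\dots,r$ and the first $n=r^2$ atoms. Let $K$ be a large constant. The constants $C,c_0,L$ below depend neither on $r$ nor on $K$.

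*Step 1: favourable weights.* Note that $E\Gamma_j=hj$. Let $G$ be the event that
$$\sum_{i\le r}b_i\ge\beta r/2,\qquad R_n\le e^{-hn-Kr},$$
$$\Gamma_j\le hj+r\ \ (j\le r),\qquad\Gamma_j\le hj+(K+2)r\ \ (j\le n).$$
By Donsker's theorem, the probability that the last condition holds together with $\Gamma_n\ge hn+(K+1)r$ has a positive limit. The first condition, the third condition and the inequality $R_n\le e^rw_n$ all have probability tending to one. Hence $\liminf_rP(G)>0$ for every $K$.

*Step 2: the differences have large rank.* Let $\Xi,\Xi'$ be the matrices of centred labels of the two families, indexed by $1\le i,t\le r$. Then $N_r=\|\Xi-\Xi'\|^2\le r^2$ counts their disagreements. We have
$$P(\xi_i(t)\ne\xi'_i(t)\mid w)=2E[\operatorname{Var}(\xi_i(t)\mid w,Y)\mid w]\ge2b_i .$$
On $G$ this gives $E[N_r\mid w]\ge\beta r^2$, so $P(N_r\ge\beta r^2/2\mid w)\ge\beta/2$.

Let $\rho$ be the rank of $\Xi-\Xi'$ and $\Pi$ the orthogonal projection on its row space. Then
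$$N_r\le2\|\Xi\Pi\|^2+2\|\Xi'\Pi\|^2\le2\sqrt\rho\,\big(\|\Xi^{\top}\Xi\|+\|\Xi'^{\top}\Xi'\|\big).$$
By independence of the rows and (5.1),
$$E\|\Xi^{\top}\Xi\|^2\le\sum_{s,t\le r}\big(r+r^2c(t-s)^2\big)\le Cr^3,$$
and likewise for $\Xi'$. Markov's inequality now gives $c_0>0$ such that $P(\rho\ge c_0r\mid w)\ge3\beta/8$ on $G$.

*Step 3: typical arrays.* For a word $x\in\{0,1\}^r$ of positive probability, put
$$\iota_t(x)=-\log P\big(\xi(t)=x(t)\mid\xi(s)=x(s),\ 1\le s<t\big).$$
Call an array $(x_1,\dots,x_n)$ of such words *typical* if
$$\sum_{t=1}^r\ \max_{0\le j\le n}\ \sum_{j<i\le n}\big(\iota_t(x_i)-h\big)\le Ln. \tag{7.1}$$
Each maximum is nonnegative. The variable $\iota_t(\xi)$ has mean $h_t$ and uniformly bounded variance. For the array $\xi'$, Doob's inequality and (5.1) bound the expectation of the left side by
$$n\sum_t(h_t-h)+Cr\sqrt n=O(n).$$
Choose $L$ so that $\xi'$ is typical with probability at least $1-\beta/8$. Then
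$$P(G,\ \rho\ge c_0r,\ \xi'\text{ typical})\ge\beta P(G)/4. \tag{7.2}$$

*Step 4: the probability of one competing array.* Condition on $(\xi_i)$, which leaves the law of $w$ unchanged. Consider a fixed typical array $x$ whose differences $u_i=\xi_i-x_i\in\mathbb Z^r$ satisfy $\operatorname{rank}(u_1,\dots,u_r)\ge c_0r$. Put
$$E_x=G\cap\Big\{\Big\|\sum_{i\le n}w_iu_i\Big\|_\infty\le e^{-hn-Kr}\Big\}.$$
Both families produce the same series $Y$, and the atoms beyond $n$ contribute at most $R_n$ to the difference. So the event in (7.2) is contained in the union of the $E_x$.

Let $W_i$ be the span of $u_1,\dots,u_i$. Let $\Lambda_i$ be the set of positions at which a nonzero vector of $W_i$ can have its first nonzero entry. These sets increase, and $|\Lambda_i|=\dim W_i$. Let $n_1<\dots<n_m$ be the indices where the dimension increases, and let $t_l$ be the position added at $n_l$. Then $m\le r$, and at least $c_0r$ of the $n_l$ are at most $r$.

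Restriction to the coordinates in $\Lambda_n$ is injective on $W_n$, so $\det(u_{n_l}(t_{l'}))$ is a nonzero integer. Apply Lemma 2 to these coordinates, with $u_i=0$ for $i>n$ and with the lower bounds on $w_{n_l}$ that $G$ provides. We get
$$P\big(E_x\mid(\xi_i)\big)\le\exp\Big(Cn-c_0Kn-h\sum_l(n-n_l)\Big). \tag{7.3}$$

*Step 5: the number of competing arrays.* Call $(m,(n_l),(t_l),(x_{n_l}))$ the *type* of $x$. There are at most $r(nr2^r)^r\le e^{Cn}$ types, and a type fixes all the $W_i$ and $\Lambda_i$.

The row $x_i$ lies in $\xi_i+W_i$, and two distinct words in this coset first differ at a position of $\Lambda_i$. Summing over the letters from last to first, we obtain
$$\sum_{x_i}\exp\Big(-\sum_{t\in\Lambda_i}\iota_t(x_i)\Big)\le1,$$
where $x_i$ ranges over the words of positive probability in the coset. Multiply these inequalities over $i\notin\{n_1,\dots,n_m\}$. Since $\iota_t\ge0$,
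$$\sum_{x\text{ of the given type}}\exp\Big(-\sum_l\ \sum_{n_l<i\le n}\iota_{t_l}(x_i)\Big)\le1 .$$
The $t_l$ are distinct. By (7.1), the number of typical arrays of this type is therefore at most $\exp\big(Ln+h\sum_l(n-n_l)\big)$.

Combining this with (7.3) and summing over types, we see that the left side of (7.2) is at most $e^{(C-c_0K)n}$. For large $K$ this tends to zero, contradicting Step 1. Hence $\beta=0$. The weights and the series determine all the labels, and by i) so does the series alone. □
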